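# A Homogeneous Self-Dual Cutting Plane Method Can Converge to the Wrong Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The homogeneous self-dual cutting plane algorithm implemented by Mitchell, Andersen, Roos and Terlaky need not converge to an optimal solution. We construct a bounded, strictly feasible semi-infinite linear program in two variables, an initial relaxation, and a choice of one violated constraint per iteration, for which the iterates tend to a minimizer of the function being maximized. For normalized data, exact centers and single cuts, we find the critical depth of the cuts in such a run, and we show that a threshold on the violation gives a fully polynomial number of oracle calls.

## 1 Overview

- The question and earlier work
- The homogeneous model as a barrier plus a skew term
- A counterexample to convergence
- The critical depth of a cut
- A fully polynomial variant
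- Conclusions

## 2 Introduction

Mitchell, Andersen, Roos and Terlaky [10] give two cutting plane algorithms based on the homogeneous model of Ye, Todd and Mizuno [14]. They prove convergence of the first, which treats a feasibility problem with central cuts. They implement the second, which optimizes, accepts any violated constraint, and rebuilds the embedding whenever a column is added.

**Does the second algorithm converge?** The embedding behaves well on every fixed relaxation, and all cuts are valid, so one would expect it to. Our results are as follows, with the data normalized as in Section 3.

- **It can fail in two variables** (Theorem 1). From a suitable initial relaxation, with one suitably chosen cut per iteration, the iterates approach a worst feasible point while the duality gap tends to zero. In three variables, each cut can be violated almost as much as the most violated constraint. In four, the cuts can also have unit normals.
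- **The critical depth is $n^{-1/2}$** (Theorems 1 and 2). The $n$th cut of a failing run can have depth of order $n^{-\alpha}$ for any $\alpha\in(1/2,1)$. On a strictly feasible problem with $c\ge0$, using exact centers and single cuts, no exponent below $1/2$ is possible. Under the same assumptions, the failure cannot occur without an objective.
- **A threshold repairs the algorithm** (Theorem 3). With exact centers, single cuts and a modified stopping rule, $\tilde O(m^4/\epsilon^6)$ oracle calls give a $2\epsilon$-solution or show that no point has slack $\epsilon$ in every constraint.

### Earlier work

- The convergence proofs for analytic center and barrier methods, such as those of Goffin, Luo and Ye [4] and Luo, Roos and Terlaky [8], use centers that minimize a convex function. So does the homogeneous method of Nesterov and Vial [11], which is not self-dual. The equation for the self-dual center has an additional skew term, and this term causes the failure.
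- Polynomial cutting plane methods with much better bounds than Theorem 3 are known [2, 7, 9]. They are different algorithms.
- Warm starts of the homogeneous model are studied in [12], and interior point solvers are used for column generation in [1, 5]. We know of no earlier proof or disproof of convergence for the second algorithm of [10].
- The closest negative result in spirit is that of Wächter and Biegler [13]. It concerns step length control on a nonconvex problem. Our problem is linear, and the centering may be exact.

## 3 The homogeneous model and the algorithm

The problem is

$$\max\ b^Ty\quad\text{subject to}\quad a_j^Ty\le c_j,\ \ j\in\Omega, \qquad (\mathbf D)$$

where $y\in\mathbb R^m$ and $\Omega$ may be infinite.

- The problem is **normalized** if $\|b\|_1\le1$, $\|a_j\|_1\le1$, $|c_j|\le1$, and the initial relaxation contains the box $\pm y_i\le1$.
- It is **strictly feasible** if some point has slack at least $\gamma>0$ in every constraint.

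For a relaxation with $n$ columns, the model (**HLP**) has the constraints

$$\begin{aligned}
&Ax-bt+(b-Ae)w=0,\\
&s:=ct-A^Ty-(c-e)w\ge0,\\
&\kappa:=b^Ty-c^Tx+(c^Te+1)w\ge0,\qquad x\ge0,\ t\ge0,
\end{aligned}$$

where $e$ is the all-ones vector. A last equation amounts, for $w>0$, to $x^Ts+t\kappa=(n+1)w$.

Put $s_0:=t$ and $x_0:=\kappa$. Sums over the columns include $j=0$.

- The **center** at level $w\in(0,1]$ is the feasible point with $x_js_j=w$ for all $j$. It lies on the central path of [14].
- An **approximate center** is a feasible point with $x,s>0$ and $\|u-u^{-1}\|_2<1$, where $u_j:=\sqrt{x_js_j/w}$. This is the proximity measure of [10], scaled by $w$. It implies $\|u-e\|_2<1$.

### The algorithm of [10]

1. Choose an initial relaxation and $\beta\in(0,1)$. Start at the center for $w=1$, which has $y=0$ and $t=1$.
2. Look for constraints with positive **violation** $a_j^Ty-c_jt$.
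3. If there are any, add at least one of them and keep $w$. Otherwise replace $w$ by $\beta w$.
4. Stop if $w$ is below a tolerance. Otherwise find an approximate center and go to 2.

The **depth** of a cut is its violation divided by $t$. At $w=1$ the center has $y=0$ for every relaxation, so the algorithm can stall trivially when the origin is infeasible. Our examples exclude this by having $c\ge0$.

### A barrier and a skew term

Let

$$\tau:=t-w,\quad v:=(\tau,y),\quad g_j:=(c_j,-a_j),\quad g_0:=(1,0),\quad Bv:=(b^Ty,-\tau b).$$

The matrix $B$ is skew-symmetric, and the constraints above become

$$s_j=w+g_j^Tv,\qquad \sum_j(x_j-w)\,g_j=Bv.\tag{1}$$

Define $\phi(s):=s-1-\ln s\ge0$ and $F_n(v):=\sum_{j=0}^n\phi(w+g_j^Tv)$.

**Lemma 1** *Let $v$ be the center at level $w$. Then*

$$\sum_j(x_j+s_j)=(n+1)(1+w),\qquad F_n(v)\le F_n(0)=(n+1)\phi(w).\tag{2}$$

*For every $v'$ whose slacks $s_j':=w+g_j^Tv'$ are positive,*

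$$F_n(v')=F_n(v)-\frac1w\,v'^TBv+\sum_j\phi(s_j'/s_j).\tag{3}$$

*Proof.* By (1), $\sum_j(x_j-w)(s_j-w)=v^TBv=0$. Substituting $x_js_j=w$ gives the first part of (2). Equation (1) also gives $w\nabla F_n(v)=-Bv$. Now (3) follows from the identity $\phi(s')-\phi(s)-\phi'(s)(s'-s)=\phi(s'/s)$. Taking $v'=0$ gives the rest of (2). ∎

For normalized data the box has slacks $t\mp y_i$. Hence any point with positive slacks satisfies

$$\|y\|_\infty<t,\qquad s_j\le2(t+w).\tag{4}$$

## 4 Failure for the optimization problem

**Theorem 1** *Let $\beta\in(0,1)$ and $\alpha\in(1/2,1)$.*

*(a) There is a normalized, strictly feasible problem with $m=2$ and $c\ge0$, whose objective $y_1$ ranges over $[0,1]$ on the feasible set, together with a finite initial relaxation and a sequence of distinct constraints, with the following property. The algorithm reduces $w$ to $\beta$. After that, whichever approximate centers are used, it can add the constraints of the sequence one per iteration forever. In this run*

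$$y/t\to0,\qquad t\to\infty,\qquad \kappa\to0,\qquad (c^Tx-b^Ty)/t\to0,$$

*and the $n$th cut has depth $\Theta(n^{-\alpha})$.*

*(b) For every $\eta\in(0,1)$ there is such an example with $m=3$ in which the violation of each cut is at least $1-\eta$ times the supremum of all violations.*

*(c) With $m=4$, statement (b) holds with $\|a_j\|_2=1$ in place of $\|a_j\|_1\le1$.*

Fix $w:=\beta$. At a center, a column with slack $w+\sigma$ enters (1) with weight

$$\zeta(\sigma):=\frac{w}{w+\sigma}-w.$$

This weight is $1-w$ at $\sigma=0$ and tends to $-w$ as $\sigma\to\infty$. We use two families of cuts. **Steep** cuts soon acquire large slacks and negative weights. **Flat** cuts stay nearly tight and keep positive weights. Their contributions cancel except in two coordinates, where they match $Bv$.

### Two profiles

Set

$$(\alpha_0,\alpha_1,\alpha_2,\alpha_3):=\Big(\alpha,\ 1-\alpha,\ 0,\ \frac{1-\alpha}2\Big),\qquad \theta:=\frac{1-\alpha}{\alpha}\in(0,1).$$

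A vector $P=(P_0,\dots,P_3)$ defines the **profile** $P(r):=\sum_kP_kr^{-\alpha_k}$ for $r>0$. If $P(r)\ge-w/2$ on $(0,1]$, let

$$M_k(P):=\int_0^1\zeta(P(r))\,r^{-\alpha_k}\,dr.$$

Write $z:=r^{-\alpha_3}$. We start from the following templates.

| Part | $S$ | $S(r)$ | $G^*:=(\theta,0,S_2,S_3)$, as a profile |
|---|---|---|---|
| (a) | $(0,1,-1,0)$ | $z^2-1$ | $\theta z^{2/\theta}-1$ |
| (b), (c) | $(0,1,1,-2)$ | $(z-1)^2$ | $\theta z^{2/\theta}-2z+1$ |

In both rows $S(1)=0$, $S(r)>0$ for $r<1$, and $G^*(1)=-(1-\theta)$. In the second row both profiles attain their minimum over $r>0$ at $r=1$.

Let $Q$ be a small closed cube around $G^*$ in the hyperplane $G_1=0$. Choose it so that every $G\in Q$ has $G_0\ge\theta/2$, $G_2S_2>0$ and $G(1)<0$. For (b) and (c), require also

$$G(1)\le-(1-\eta/3)(1-\theta),\qquad \inf_{r>0}G(r)\ge-(1+\eta/3)(1-\theta).\tag{5}$$

This is possible because the highest power of $z$ has a positive coefficient, which makes the infimum continuous in $G$.

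**Lemma 2** *For all small $p>0$ there are $G\in Q$, $\nu\in(0,1)$ and $E>0$ such that the profiles*

$$U(r):=S(r)/p-p(1-\theta),\qquad V(r):=p\,G(r)$$

*are at least $-w/2$ on $(0,1]$, and*

$$\nu\,U_kM_k(U)+(1-\nu)\,V_kM_k(V)=\begin{cases}E,&k=0,\\-E,&k=1,\\0,&k=2,3.\end{cases}\tag{6}$$

*In part (a), $U_3=V_3=0$.*

*Proof.* On $(0,1]$ we have $U(r)\ge-p$, and the profiles in $Q$ have a common lower bound. This gives the bound $-w/2$ for small $p$.

The function $\zeta$ is bounded and Lipschitz on $[-w/2,\infty)$. As $p\to0$, we have $U(r)\to\infty$ for each $r<1$, and $|pG(r)|=O(p\,r^{-\alpha})$ uniformly on $Q$. Dominated convergence gives

$$M_k(U)\to\frac{-w}{1-\alpha_k},\qquad M_k(pG)\to\frac{1-w}{1-\alpha_k}\quad\text{uniformly on }Q.\tag{7}$$

Define $\nu$ by $\nu w/p=(1-\nu)(1-w)p$. Put $E:=-\nu U_1M_1(U)$, which is positive for small $p$. Then (6) holds for $k=1$, and the other three equations read

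$$G_0=\frac{1-w}{w}\cdot\frac{-M_1(U)}{M_0(pG)},\qquad G_k=\frac{1-w}{w}\cdot\frac{-M_k(U)}{M_k(pG)}\;pU_k\quad(k=2,3).$$

The right sides are continuous in $G$. By (7), they converge uniformly to $\theta$, $S_2$ and $S_3$. So for small $p$ they map $Q$ into itself, and Brouwer's theorem gives a solution. If $S_3=0$, the last equation gives $G_3=0$. ∎

### The linear program

Fix such a $p<1$. Put $P^j:=U$ if $\lfloor\nu j\rfloor>\lfloor\nu(j-1)\rfloor$, and $P^j:=V$ otherwise. These are the steep and flat indices, with densities $\nu$ and $1-\nu$.

Let $L:=2(\|U\|_1+\|V\|_1)$, where the norms are those of the coefficient vectors. Let $L_0:=E/L$ and $L_1=L_2=L_3:=L$. Number the coordinates of $v=(\tau,y)$ from zero, and define $g_j=(c_j,-a_j)$ by

$$(g_j)_k:=P^j_k\;j^{-\alpha_k}/L_k.$$

In part (a), omit coordinate 3. We have $\|a_j\|_1\le1/2$, $c_j\ge0$ and $c_j\to0$. Choose $j_0$ so that $c_j\le1$ for $j\ge j_0$.

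The problem is to maximize $y_1$ subject to the box, the constraint $y_1\ge0$, and the constraints $j\ge j_0$.

- Since $P^j_0,P^j_1\ge0$, both the origin and the first unit vector $e_1$ are feasible.
- Since $P_2^jS_2>0$, the point $(e_1+S_2e_2)/2$ has slack at least $|P^j_2|/(2L)$ in constraint $j$, and at least $1/2$ in the others. So the problem is strictly feasible.

Let $I_n$ consist of the box and the constraints $j_0,\dots,n$. Define $\hat v$ by $\hat v_k:=L_kn^{\alpha_k}$.

### Locating the centers

**Lemma 3** *Write an approximate center of $I_n$ at level $w$ as $v_k=(1+\xi_k)\hat v_k$. Then $\xi\to0$ as $n\to\infty$, uniformly over the approximate centers.*

*Proof.* Let $\hat s_j:=w+g_j^T\hat v$ and $\hat x_j:=w/\hat s_j$. For $j_0\le j\le n$,

$$\hat s_j=w+P^j(j/n)\ge w/2.$$

For the box and for $j=0$, we have $\hat s_j\to\infty$, because $\alpha_0$ is the largest exponent.

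We first estimate the residual $R:=\sum_j(\hat x_j-w)g_j-B\hat v$. The box and $j=0$ contribute $O(n^{\alpha})=o(n)$ to $\hat v_kR_k$. The other columns contribute

$$\sum_{j=j_0}^nP^j_k\;\zeta\big(P^j(j/n)\big)\,(j/n)^{-\alpha_k}.$$

For each family, this is $n$ times a Riemann sum over an index set of positive density. The integrand is continuous on $(0,1]$ and is $O(r^{-\alpha})$ near zero. So the sum divided by $n$ tends to the left side of (6).

On the other hand, $\hat v_0\hat v_1=En$. Thus $\hat v_k(B\hat v)_k$ equals $En,-En,0,0$ for $k=0,1,2,3$. By (6), $\hat v_kR_k=o(n)$ for every $k$.

Now subtract (1) from the definition of $R$, and take the inner product with $v-\hat v$. The skew term vanishes, leaving

$$\sum_j(\hat x_j-x_j)(s_j-\hat s_j)=R^T(v-\hat v)\le o(n)\,\|\xi\|.$$

With $\rho_j:=s_j/\hat s_j$, the $j$th term on the left is $w\big[(\rho_j-u_j)^2/\rho_j-(u_j-1)^2\big]$. Since $\|u-e\|_2<1$,

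$$\sum_j\frac{(\rho_j-u_j)^2}{\rho_j}\le1+o(n)\,\|\xi\|.\tag{8}$$

Keep only the terms with $n/2<j\le n$. For these,

$$\rho_j-1=\frac{\sum_kP^j_k\,\xi_k\,(j/n)^{-\alpha_k}}{w+P^j(j/n)},$$

so $\rho_j\le1+C\|\xi\|$ for a constant $C$.

The quadratic forms $\frac1n\sum_{n/2<j\le n}(\rho_j-1)^2$ in $\xi$ converge as $n\to\infty$. Their limit vanishes only if $\sum_kU_k\xi_kr^{-\alpha_k}$ and $\sum_kV_k\xi_kr^{-\alpha_k}$ both vanish on $[1/2,1]$. The exponents are distinct, and in each coordinate present, $U_k$ or $V_k$ is nonzero. So the limit is positive definite.

Using $(\rho_j-u_j)^2\ge\frac12(\rho_j-1)^2-(u_j-1)^2$ in (8), we get, for a constant $C'>0$ and large $n$,

$$C'n\|\xi\|^2-1\le(1+C\|\xi\|)\big(1+o(n)\|\xi\|\big).$$

Hence $\|\xi\|^2\le o(1)\,(1+\|\xi\|)^2$, which proves the lemma. ∎

### Proof of Theorem 1

*Part (a).* At an approximate center of $I_n$, Lemma 3 shows that constraint $n+1$ has violation

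$$-g_{n+1}^Tv-wc_{n+1}=-P^{n+1}(1)+o(1).\tag{9}$$

Both $U(1)$ and $V(1)$ are negative. So (9) lies between two positive constants for all $n\ge n_0$, where $n_0$ does not depend on the choice of approximate centers.

Take $I_{n_0}$ as the initial relaxation. The origin is feasible, so the first iteration reduces $w$ to $\beta$. By induction, the algorithm can then add constraints $n_0+1,n_0+2,\dots$ in order.

By Lemma 3, $t\sim L_0n^\alpha$ and $\|y\|=O(n^{1-\alpha})$. Thus $y/t\to0$, $\kappa=wu_0^2/t\to0$, and the depth is $\Theta(n^{-\alpha})$. Finally,

$$c^Tx-b^Ty=(c^Te+1)w-\kappa=O(n^{1-\alpha})=o(t).$$

*Part (b).* For large $n$, neither the box nor $y_1\ge0$ is violated. The violation of any constraint $j\ge j_0$ is at most

$$-g_j^Tv=-\sum_kP^j_k(1+\xi_k)(j/n)^{-\alpha_k}.$$

In each profile the highest power of $z$ has a positive coefficient. So the supremum of these violations is at most $\max(-\inf U,-\inf V)+o(1)$.

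Now $\inf U=U(1)=-p(1-\theta)$. By (5) and (9), the ratio of the chosen violation to the supremum is at least $(1-\eta/3)/(1+\eta/3)-o(1)$. This exceeds $1-\eta$ if $n_0$ is large enough.

*Part (c).* Add a variable $y_4$ with its box constraints. Append to each $a_j$, $j\ge j_0$, the entry $\pm(1-\|a_j\|_2^2)^{1/2}$, with signs alternating within each family. The absolute values of these entries have a positive limit along each family.

Put $\hat v_4:=0$ and $\xi_4:=y_4$. The Riemann sums for the two signs cancel in the limit, so $R_4=o(n)$. Since both signs occur, the limiting quadratic form is still positive definite. So Lemma 3 holds and gives $y_4\to0$. Every violation then changes by $o(1)$, uniformly in $j$, and the proofs of (a) and (b) apply. ∎

### Comments

1. **The primal residual exposes the failure.** It equals $w\|Ae-b\|/t=\Theta(n^{1-\alpha})$. The duality gap, the dual infeasibility and $\kappa/t$ all tend to zero.
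2. **The run in (a) can start from a box**, if the first center at level $\beta$ is exact and that one iteration may add several cuts.
   - Replace the bound $-y_2\le1$ by $-y_2\le3/4$. This changes nothing in the proof.
   - At the center of this box, (1) forces the two bounds on $y_2$ to have equal slacks, so $y_2=\tau/8$. It also forces $y_1$ to have the sign of $\tau$.
   - If $\tau\le0$, then $t\le w$ and each pair of opposite bounds has mean slack at most $w$. This gives $\sum_j(x_j-w)(g_j)_0>0\ge y_1$, contrary to (1).
   - Hence $y_2>0$, and every constraint of large index is violated. After increasing $j_0$ and then choosing $n_0$, that iteration can add $j_0,\dots,n_0$.

## 5 The critical depth

In this section and the next, the data are normalized, centers are exact, and one cut is added at a time. Columns are numbered in order of appearance. A constraint added twice counts as two columns.

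### Regular columns

The next lemma says that moving the slack of a typical column is expensive in (3). It combines the usual determinant count for leverage scores, as in [3], with the idea of forming several disjoint spanning subsets, as in [6].

**Lemma 4** *Let $N,\ell\ge1$ be integers and $\Delta:=(m+1)\log_2(1+2N^5)$. All but at most $\ell\Delta$ of the first $N$ columns are **regular** in the following sense.*

*Let $k$ be regular, and let $v,v'$ have positive slacks $s_j,s_j'$ for $j<k$, at a common level. Suppose $\sum_{j<k}(s_j+s_j')\le\Sigma$. Suppose also that $h:=|g_k^T(v'-v)|$ satisfies $h^2\ge2N^{-4}\|v'-v\|_2^2$. Then*

$$h\le\frac{3\Sigma}{\ell}\qquad\text{and}\qquad\sum_{j<k}\phi(s_j'/s_j)\ge\frac{\ell h^2}{8\sigma^2},$$

*where $\sigma:=\min\{2\Sigma/\ell,\ \max_{j<k}\max(s_j,s_j')\}$.*

*Proof.* Start with $\ell$ empty classes. Put each column $k$ in turn into the first class $K$ for which

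$$g_k^T\Big(N^{-4}I+\sum_{j\in K}g_jg_j^T\Big)^{-1}g_k>1.$$

If there is no such class, call $k$ regular. Each insertion more than doubles the determinant of the matrix in parentheses. Since $\|g_j\|_2^2\le2$, a class receives at most $\Delta$ columns.

If $k$ is regular, every class $K$, as it stood when $k$ arrived, satisfies

$$\sum_{j\in K}(s_j'-s_j)^2\ge h^2-N^{-4}\|v'-v\|_2^2\ge h^2/2.$$

At least $\ell/2$ classes have $\sum_{j\in K}(s_j+s_j')\le2\Sigma/\ell$. Any one of them gives the bound on $h$. Since $\phi(s'/s)\ge(s'-s)^2/(2\max(s,s')^2)$, each of them contributes at least $h^2/(4\sigma^2)$ to the second sum. ∎

### Runs that stay at one level

**Theorem 2** *Let (D) be normalized and strictly feasible, with $c\ge0$. Suppose the algorithm, with exact centers and single cuts, adds infinitely many cuts at one level $w$. Then $b\ne0$. Moreover, for infinitely many $n$, the cut added to the first $n$ columns has depth $d_n<n^{-1/2}\ln^3n$.*

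*Proof.* Constants may depend on the problem and on $w$. Since $c\ge0$, we have $w<1$. Let $v^n$ be the center with $n$ columns, and $t^n$ its value of $t$. The slack of the new cut at $v^n$ is at most $w-d_nt^n<w$.

Let $y^\circ$ have slack at least $\gamma$ in every constraint. Put $h_0:=(1-w)\gamma/4$ and $v^\circ:=\frac{1-w}2(1,y^\circ)$. All slacks of $v^\circ$ lie in $[w+2h_0,1]$, so

$$F_N(v^\circ)\le(N+1)\,\phi(w+2h_0).\tag{10}$$

Choose $\delta>0$ with $(1-2\delta)\phi(w+h_0)>\phi(w+2h_0)$. For large $N$, apply Lemma 4 with $\ell:=\lfloor\delta N/\Delta\rfloor=\Theta(N/\ln N)$. Call $n$ **good** if $\delta N\le n<N$ and column $n+1$ is regular. There are at least $(1-2\delta)N-1$ good values.

Since $\phi(s)\ge s/2-1$, any point with $F_n(v)\le F_n(0)$ and $n\le N$ has total slack $O(N)$. By (4), its norm is also $O(N)$. Lemma 4 therefore applies to two such points, with $\Sigma=O(N)$, whenever $h\ge h_0$.

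Suppose that $d_n\ge n^{-1/2}\ln^3n$ for all large $n$. The new cut has positive slack at $v^{n+1}$, so its slack changes by at least $d_nt^n-w$ from $v^n$ to $v^{n+1}$. For good $n$, Lemma 4 bounds this change by $O(\ln N)$. Hence, for a constant $C$,

$$t^n\le\bar t:=C\sqrt N/\ln^2N\qquad\text{for all good }n.$$

Define $\Phi_n:=\min\{F_n(v):t\le\bar t\}$. This sequence is nonnegative and nondecreasing. For large $N$, both $0$ and $v^\circ$ are admissible in the minimum. Let $n$ be good and let $v'$ attain $\Phi_{n+1}$, so that

$$\Phi_{n+1}=F_n(v')+\phi(s'_{n+1}).$$

- If $s'_{n+1}\le w+h_0$, then $\Phi_{n+1}\ge\Phi_n+\phi(w+h_0)$.
- Otherwise the slack of the cut changes by more than $h_0$ from $v^n$ to $v'$. By Lemma 4, the last sum in (3) is $\Omega(N/\ln^3N)$. By (4), the skew term is $O(\bar t^{\,2})=O(N/\ln^4N)$. Since $F_n(v^n)\ge\Phi_n$, we again get $\Phi_{n+1}\ge\Phi_n+\phi(w+h_0)$ for large $N$.

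Summing gives $\Phi_N\ge((1-2\delta)N-1)\,\phi(w+h_0)$, which contradicts (10).

If $b=0$, the skew term is absent. The same argument with $\bar t=\infty$ then gives a contradiction with no assumption on the depths. ∎

## 6 A convergent variant

Fix $\beta\in(0,1)$ and let $\epsilon\in(0,1]$.

### The algorithm

1. Start with the box and $w=1$.
2. Compute the center at level $w$.
3. If some constraint has $a_j^Ty>(c_j+\epsilon)t+3w$, add any one such constraint and go to 2.
4. If $(n+1)w\le\epsilon^2/8$, **stop**. Otherwise replace $w$ by $\beta w$ and go to 2.

### Global convergence

**Theorem 3** *For every normalized problem, feasible or not, this algorithm stops after*

$$O\big(m^4\epsilon^{-6}\ln^7(2m/\epsilon)\big)$$

*executions of step 3, where the constant depends only on $\beta$. At termination:*

- *If $t\ge\epsilon/8$, then $y/t$ violates no constraint by more than $2\epsilon$, and $b^Ty/t\ge b^Ty'-2\epsilon$ for every feasible $y'$.*
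- *If $t<\epsilon/8$, then no point has slack at least $\epsilon$ in every constraint.*

*Proof.* Write $T:=t+w$.

**Accuracy.** Let $y'$ be feasible and put $\sigma_j:=g_j^T(1,y')\in[0,2]$, so that $\sigma_0=1$. Taking the inner product of (1) with $(1,y')$ gives

$$0\le\sum_jx_j\sigma_j\le b^Ty-t\,b^Ty'+2(n+1)w.\tag{11}$$

If $t\ge\epsilon/8$ at termination, then $3w/t\le(n+1)w/t\le\epsilon$. Step 3 and (11) give the first assertion.

If all $\sigma_j\ge\epsilon$, then (11) and (4) give $\sum_jx_j\le2(n+1)T/\epsilon$ and $\sum_js_j\le2(n+1)T$. By (2), $T\ge\epsilon/4$. Since $w\le\epsilon/8$, we get $t\ge\epsilon/8$. This proves the second assertion.

**Grouping the cuts.** Throughout the run, $(n+1)w>\beta\epsilon^2/8$. When a cut is found, its slack is

$$(1-c_j)w-(a_j^Ty-c_jt)<-\epsilon T.\tag{12}$$

Suppose the number of columns reaches $N$. We may assume $N\ge16(m+1)/\epsilon$ and $N\ge8\Delta$, since otherwise $N$ already satisfies the bound. Apply Lemma 4 with $\ell:=\lfloor N/(8\Delta)\rfloor$. At least $N/4$ of the cuts are regular.

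When these cuts are found, $w\ge\beta\epsilon^2/(8N)$ and $w\le T\le2N+1$. So only $O(\ln N)$ levels and $O(\ln N)$ dyadic ranges of $T$ occur. Hence there is a set $K$ of $\Omega(N/\ln^2N)$ regular cuts found at one level $w$, with $T$ in one range $[T_0,2T_0)$. Label each by the number $k$ of columns present when it was found, and let $v^k$ be the center at that time.

For $k<l$ in $K$, (12) shows that the slack of the earlier cut changes by at least $\epsilon T_0$ from $v^k$ to $v^l$. By (4), $\|v^l-v^k\|_2\le4T_0\sqrt{m+1}$, and all slacks are at most $4T_0$. By (2), Lemma 4 applies with $\Sigma=4N$. Combining it with (3) gives

$$F_l(v^l)\ge F_k(v^l)\ge F_k(v^k)+H-\frac1w\,\big|(v^l)^TBv^k\big|,\tag{13}$$

where

$$H:=\max\Big\{\frac{\ell\epsilon^2}{128},\ \frac{\ell^3\epsilon^2T_0^2}{512N^2}\Big\}.$$

**Controlling the skew term.** Up to sign, $(v^l)^TBv^k$ is the determinant of the two planar vectors $(\tau^k,b^Ty^k)$ and $(\tau^l,b^Ty^l)$. Each has length at most $2\sqrt2\,T_0$.

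Divide the plane into sectors of angle at most $wH/(16T_0^2)$. The number of sectors needed is

$$O\Big(1+\frac{N^2}{w\ell^3\epsilon^2}\Big)=O\big(\Delta^3/\epsilon^4\big).$$

If the two vectors lie in the same sector, the last term in (13) is at most $H/2$. So $F_k(v^k)$ increases by at least $H/2$ between successive visits to a sector.

By (2), $0\le F_k(v^k)\le N\ln(1/w)$. Each sector is therefore visited $O(\Delta\ln N/\epsilon^2)$ times, and

$$N/\ln^2N=O\big(\Delta^4\epsilon^{-6}\ln N\big).$$

Since $\Delta=O(m\ln N)$, the number of columns satisfies the stated bound. The inequality $(n+1)w>\beta\epsilon^2/8$ then limits the number of reductions of $w$ to $O(\ln(2m/\epsilon))$. ∎

## 7 Conclusions

- Rebuilding the homogeneous embedding after every cut **can destroy convergence**, even for a bounded, strictly feasible problem in the plane. The example chooses the initial relaxation and the cuts, but allows arbitrary approximate centers.
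- Under the assumptions of Theorem 2, a run that stays at one level **needs a nonzero objective**, and $1/2$ is the **critical exponent** for the depth of its cuts.
- The skew term has rank at most two. For normalized data, exact centers and single cuts, this yields a **fully polynomial** oracle bound once slightly violated constraints are ignored. We do not claim that its exponents are best possible.
- Theorem 1 covers pricing with any positive relative error. We have not settled the case in which a most violated constraint is always added.

## References

[1] M. F. Anjos, A. Lodi, and M. Tanneau. Design and implementation of a modular interior-point solver for linear optimization. arXiv:2006.08814, 2020.

[2] D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming*, 69:1–43, 1995.

[3] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proceedings of APPROX/RANDOM*, 2016.

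[4] J.-L. Goffin, Z.-Q. Luo, and Y. Ye. Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 6:638–652, 1996.

[5] J. Gondzio, P. González-Brevis, and P. Munari. Large-scale optimization with the primal-dual column generation method. arXiv:1309.2168, 2013.

[6] I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. In *Proceedings of SPAA*, 2014.

[7] Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874, 2015.

[8] Z.-Q. Luo, C. Roos, and T. Terlaky. Complexity analysis of logarithmic barrier decomposition methods for semi-infinite linear programming. *Applied Numerical Mathematics*, 29:379–394, 1999.

[9] J. E. Mitchell. Polynomial interior point cutting plane methods. *Optimization Methods and Software*, 18:507–534, 2003.

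[10] J. E. Mitchell, E. D. Andersen, K. Roos, and T. Terlaky. A homogeneous self-dual interior point cutting plane method. INFORMS Conference, Seattle, October 1998.

[11] Yu. Nesterov and J.-Ph. Vial. Homogeneous analytic center cutting plane methods for convex problems and variational inequalities. *SIAM Journal on Optimization*, 9:707–728, 1999.

[12] A. Skajaa, E. D. Andersen, and Y. Ye. Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems. *Mathematical Programming Computation*, 5:1–25, 2013.

[13] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88:565–574, 2000.

[14] Y. Ye, M. J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Mathematics of Operations Research*, 19:53–67, 1994.
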